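# Globally stable pruning of positive discrete measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive quadrature rule with $M$ nodes can be pruned to at most $N$ nodes without changing its moments over an $N$-dimensional function space. Bělík, Chan and Narayan proved that streaming Carathéodory–Steinitz pruning is locally Lipschitz in total variation. Their theorem needs a nondegenerate input and a fixed node ordering, and its proof gives a constant that is exponential in $M$.

We give two randomized pruning algorithms whose stability bounds hold for every pair of inputs and do not involve $M$. We assume only that the function space contains the constants. Let $d$ be the total variation distance between two inputs after weighting by the modulus of the worst function in the space. If both runs share a seed, drawn independently of the inputs, then the expected total variation distance between the outputs is at most $\min\{7N(2\pi)^N d,\ 15\sqrt{N\log(N+1)\,d}\}$ with $N$ nodes, and at most $80N\sqrt{\log(N+1)}\,d$ with $2N$ nodes. We also show that in general neither the randomness nor the weighting can be dropped, and that for some spaces the constant with $2N$ nodes must be at least of order $\sqrt{N/\log N}$.

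## 1. Introduction

Accurate positive quadrature rules are often too large to use directly. Pruning replaces an $M$-node rule by a positive rule on a few of its nodes, with the same moments over an $N$-dimensional space $V$. The large rule usually carries sampling or round-off error, so one wants nearby inputs to give nearby pruned rules.

The guarantee of this kind known to us is due to Bělík, Chan and Narayan [3, Theorem 4.1]. It says that their streaming algorithm SCSP, and its Givens variant GSCSP, are locally Lipschitz in total variation. However, the input must satisfy a Chebyshev condition, no ties may occur during the run, and new nodes must follow the old ones, whose order is fixed. When $V$ contains the constants, the proof gives a Lipschitz constant of at least $2^{M-N}$ on a neighborhood of radius at most $2^{-(M-N)}$. This says little when $M\gg N$.

We make two contributions. First, we introduce *exponential clock pruning* (ECP), a linear program in which a node of weight $w$ has an exponentially distributed cost of rate $w$. A variant, ECP2, averages two such programs. Suppose $V$ contains the constants. Then ECP returns at most $N$ nodes and is globally Lipschitz, with a constant that depends on $N$ alone. ECP2 returns at most $2N$ nodes and has constant $80N\sqrt{\log(N+1)}$. These bounds hold in expectation over a shared seed, with inputs compared in a $V$-weighted total variation distance. They require no ordering, nondegeneracy or smallness condition. See Theorem 4.1, and Corollary 4.2 for the unweighted setting of [3].

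Second, we show that the form of the result is forced (Theorem 4.3). No deterministic algorithm that removes nodes, SCSP included, satisfies such bounds. For univariate polynomials, our dependence on the conditioning parameter $\tau$ has the optimal order. For affine functions on the discrete cube, polynomial growth in $N$ is unavoidable.

The main tool is an area inequality for the optimal value of the linear program, which is convex in the moments and concave in the costs. It bounds the motion of the optimal vertex without bounding any individual condition number.

## 2. Background

Let $X$ be a set, and let $V=\operatorname{span}\{v_1,\dots,v_N\}$ be an $N$-dimensional space of real functions on $X$ with $1\in V$. Put $a_x=(v_1(x),\dots,v_N(x))^T\neq0$. We write $P_+$ for the set of nonzero, finitely supported, nonnegative measures on $X$. For a finitely supported signed measure $\gamma$, the $\ell^1$ norm of its weights is $|\gamma|$. Logarithms are natural and arithmetic is exact.

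### 2.1. Finitely supported measures

For $\mu=\sum_x w_x\delta_x\in P_+$, define
$$
\eta=\sum_x w_xa_x,\qquad \|y\|_\mu=\sum_x w_x|y\cdot a_x|,\qquad Z=\Big\{\sum_x f_xa_x:\ |f_x|\le w_x\Big\}.
$$
We may assume that the vectors $a_x$, $x\in\operatorname{supp}\mu$, span $\mathbb R^N$. Otherwise we write them in a basis of their span that depends only on that subspace, and decrease $N$.

The norm $\|\cdot\|_\mu$ is then the support function of $Z$. We write $\|\cdot\|_Z$ for its dual norm, whose unit ball is $Z$. Every point of $\eta+Z$ is the moment vector of a nonnegative measure on $\operatorname{supp}\mu$.

**Definition 2.1.** A *$Q$-node pruning* maps $\mu\in P_+$ and a random seed to a measure $\nu$. For each $\mu$, almost surely, $\nu$ is nonnegative, is supported on at most $Q$ points of $\operatorname{supp}\mu$, and has moment vector $\eta$. A pruning is *deterministic* if it ignores the seed.

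### 2.2. Related algorithms

Linear programming is an established way to prune [17]. The experiments in [3] show that its stability depends on the costs given to new nodes. That paper also proves a local bound for non-negative least squares on a fixed support. Exact positive rules are built from random samples in [4, 16]. Those results control the size of the weights, whereas we compare the outputs for two different measures.

Lipschitz continuity under a shared seed is studied for graph algorithms in [10]. For $N=1$, ECP is consistent weighted sampling [13], from which we take our coupling of the costs. Correlated rounding with a single cardinality constraint is treated in [15, 1, 5]. Here we must preserve $N$ arbitrary real constraints.

## 3. Pruning through exponential clocks

### 3.1. The ECP algorithm: $N$ nodes

The seed contains independent unit-rate Poisson processes $\Pi_x$ on $(0,\infty)^2$, one for each $x\in X$. A node of weight $w_x>0$ receives the *clock*
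$$
T_x=\min\{t:\ (h,t)\in\Pi_x\text{ for some }h\le w_x\}.
$$
The clocks are independent exponential variables with rates $w_x$. For $\zeta$ in the cone generated by $\{a_x:x\in\operatorname{supp}\mu\}$, let
$$
u_\mu(\zeta)=\operatorname{argmin}\Big\{\sum_xT_xu_x:\ u\ge0,\ \operatorname{supp}u\subset\operatorname{supp}\mu,\ \sum_xu_xa_x=\zeta\Big\}.\tag{1}
$$
The dual program maximizes $y\cdot\zeta$ subject to $y\cdot a_x\le T_x$. Almost surely, no $y$ has $y\cdot a_x=T_x$ on a set of nodes whose vectors are linearly dependent. By complementary slackness, the minimizer in (1) is then unique for every $\zeta$, and has at most $N$ nodes.

**Algorithm 1 (ECP).** Return $\nu=u_\mu(\eta)$.

### 3.2. The ECP2 algorithm: $2N$ nodes

There is a unique positive definite matrix $H$, the $\ell^1$ Lewis matrix, that satisfies
$$
H=\sum_xw_x\frac{a_xa_x^T}{(a_x^TH^{-1}a_x)^{1/2}},\tag{2}
$$
and fixed-point iteration converges to it geometrically [12, 7]. Let $H=LL^T$ be its Cholesky factorization, and put $c_x=L^{-1}a_x$. Then $\sum_xw_xc_xc_x^T/\|c_x\|_2=I$. Taking the trace and using Cauchy–Schwarz gives
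$$
\sum_xw_x\|c_x\|_2=N,\qquad 1\le\sum_xw_x|z\cdot c_x|\le\sqrt N\quad\text{for }\|z\|_2=1.\tag{3}
$$
By duality,
$$
\|b\|_Z\le\|L^{-1}b\|_2\le\sqrt N\,\|b\|_Z.\tag{4}
$$
We add to the seed two independent vectors $g_1,g_2$, uniform in the Euclidean ball $D$ of radius $1/8$. One such pair is stored for each dimension up to $N$.

**Algorithm 2 (ECP2).** Set $\xi=L(g_1+g_2)$ and return $\nu=\frac12\big(u_\mu(\eta+\xi)+u_\mu(\eta-\xi)\big)$.

By (4), $\xi\in\frac14Z$. Both programs are therefore feasible, and ECP2 is a $2N$-node pruning.

### 3.3. Streaming ECP: storage independent of $M$

In the next statement the seed is accessed as a random hash function, and evaluating a clock counts as one operation.

**Proposition 3.1.** Let $p\in(0,1)$. There is an $N$-node pruning that reads the $M$ nodes once, in any order, and agrees with ECP with probability at least $1-p$. It stores $O(N^2(N+\log\frac1p))$ nodes. It uses $M\operatorname{poly}(N,\log\frac1p)$ operations, plus one linear program on the stored nodes.

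The proof is in Appendix C.

## 4. Stability under measure perturbations

As in [3], we compare outputs by
$$
d_{\rm TV}(\alpha,\beta)=\frac{|\alpha-\beta|}{|\alpha|+|\beta|}.
$$
We compare inputs $\mu,\tilde\mu$, with weights $w,\tilde w$, by
$$
d_V(\mu,\tilde\mu)=\sup_{v\in V}\frac{\sum_x|v(x)|\,|w_x-\tilde w_x|}{\sum_x|v(x)|\,(w_x+\tilde w_x)}\in[0,1],\qquad \tfrac00:=0.
$$

### 4.1. Assumptions

We assume that $1\in V$, and that the outputs $\nu,\tilde\nu$ are computed from $\mu,\tilde\mu$ with the same seed, drawn independently of both inputs.

The first assumption can always be met by enlarging $V$ by one dimension. It cannot simply be omitted. For $V=\operatorname{span}\{x\}$, the two measures $(1\pm\epsilon)\delta_1+(1\mp\epsilon)\delta_{-1}$ have $d_V=\epsilon$. Their only one-node prunings are $2\epsilon\delta_{\pm1}$, which have $d_{\rm TV}=1$.

To relate $d_V$ to $d_{\rm TV}$, define for $0<\tau\le1$
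$$
X_\tau(\mu)=\big\{x\in X:\ \tau|v(x)|\le\|v\|_{L^1(\mu)}/|\mu|\ \text{ for all }v\in V\big\}.
$$
This is the set $X_\tau$ of [3], with the normalized input as the reference measure. Under the Chebyshev condition of [3], $\|\cdot\|_{L^1(\mu)}$ is a norm on $V$. Each admissible class of perturbations in [3] is therefore supported in $X_\tau(\mu)$ for some $\tau>0$.

### 4.2. Stability results

**Theorem 4.1 (ECP and ECP2 stability).** Let $1\in V$ and $\dim V=N$. Let $\mu,\tilde\mu\in P_+$ be arbitrary, and put $d=d_V(\mu,\tilde\mu)$.

(a) The $N$-node pruning ECP satisfies
$$
\mathbb E\,d_{\rm TV}(\nu,\tilde\nu)\le\min\Big\{7N(2\pi)^N\,d,\ \ 15\sqrt{N\log(N+1)\,d}\Big\}.
$$

(b) The $2N$-node pruning ECP2 satisfies
$$
\mathbb E\,d_{\rm TV}(\nu,\tilde\nu)\le80N\sqrt{\log(N+1)}\;d.
$$

Appendix A contains the proof. The streaming algorithm of Proposition 3.1 satisfies (a) with an added term $2p$.

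**Corollary 4.2.** If $\tilde\mu$ agrees with $\mu$ outside $X_\tau(\mu)$, then Theorem 4.1 holds with $d$ replaced by $3\,d_{\rm TV}(\mu,\tilde\mu)/\tau$. If instead $|\tilde w_x-w_x|\le\epsilon w_x$ for all $x$, then it holds with $d$ replaced by $\epsilon$.

*Proof.* Put $\delta=d_{\rm TV}(\mu,\tilde\mu)$. In the first case $d\le|\mu-\tilde\mu|/(\tau|\mu|)$. If $\delta\le1/3$, then $|\mu-\tilde\mu|/|\mu|\le2\delta/(1-\delta)\le3\delta$. If $\delta>1/3$, then $d\le1\le3\delta/\tau$. In the second case $d\le\epsilon$ by definition. ∎

Thus the effect of relative errors in the weights is bounded independently of $\tau$. Table 1 summarizes the comparison with [3].

| Algorithm | Nodes | Inputs | Radius | Lipschitz constant |
|---|---|---|---|---|
| SCSP, GSCSP [3] | $N$ | nondegenerate, ordered | $\le2^{-(M-N)}$ | $\ge2^{M-N}$ |
| ECP | $N$ | all | unrestricted | $21N(2\pi)^N/\tau$ |
| ECP2 | $2N$ | all | unrestricted | $240N\sqrt{\log(N+1)}/\tau$ |

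*Table 1. Constants supplied by the proofs, in $d_{\rm TV}$, for $1\in V$ and perturbations within $X_\tau(\mu)$. The first row is deterministic. The others hold in expectation.*

**Theorem 4.3 (Limits of stability).** Let $1\in V$ and $Q\ge N$.

(a) Suppose $X$ has more than $Q$ points. For every deterministic $Q$-node pruning there are measures $\mu,\mu_1,\mu_2,\dots$ with identical moments such that $d_V(\mu_k,\mu)\to0$ but $d_{\rm TV}(\nu_k,\nu)\not\to0$.

(b) Let $N\ge2$, and let $V$ be the polynomials of degree less than $N$ on $\mathbb R$. Suppose a $Q$-node pruning satisfies
$$
\mathbb E\,d_{\rm TV}(\nu,\tilde\nu)\le C(\tau)\,d_{\rm TV}(\mu,\tilde\mu)
$$
whenever $\tilde\mu$ agrees with $\mu$ outside $X_\tau(\mu)$ and $d_{\rm TV}(\mu,\tilde\mu)<\delta_0(\mu,\tau)$, for some positive function $\delta_0$. Then $\liminf_{\tau\to0}\tau C(\tau)>0$.

(c) Let $N\ge2$, and let $V$ be the affine functions on $\{\pm1\}^{N-1}$. Suppose a $Q$-node pruning satisfies $\mathbb E\,d_{\rm TV}(\nu,\tilde\nu)\le C\,d_V(\mu,\tilde\mu)$ for all $\mu,\tilde\mu$. Then $C\ge c\sqrt{N/\log Q}$, where $c>0$ is an absolute constant.

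The proof is in Appendix B.

## 5. Conclusion

For spaces containing the constants, a shared seed makes exact positive pruning globally stable in expectation, uniformly in the number and order of the input nodes. Two questions remain open. We do not know whether a Lipschitz constant polynomial in $N$ is possible with only $N$ nodes. With $2N$ nodes, we have located the best constant only between the orders $\sqrt{N/\log N}$ and $N\sqrt{\log N}$. Our streaming algorithm also stores more nodes than GSCSP, and we have not tested the algorithms numerically.

## Appendix A. Proof of Theorem 4.1: Stability of ECP and ECP2

We first treat small nonnegative perturbations. Until the last step of the proof, assume
$$
|\mu|=1,\qquad\tilde\mu=\mu+\sigma,\qquad\sigma\ge0,\qquad\|y\|_\sigma\le\rho\|y\|_\mu\ \text{ for all }y,\qquad\rho\le\frac1{8N}.\tag{5}
$$
Tildes denote objects built from $\tilde\mu$. By duality, $\|\tilde\eta-\eta\|_Z\le\rho$. Write $u=u_\mu$ and $\ell=\log(N+1)$, and let $F(\zeta)\ge0$ be the optimal value in (1). Since $1\in V$, a nonnegative measure with moment vector in $\eta+\frac12Z$ has mass at most $3/2$.

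For $B\subset\operatorname{supp}\mu$, let $A_B$ be the matrix with columns $a_x$, $x\in B$, and let $w^B=\prod_{x\in B}w_x$. We call $B$ a *basis* if $A_B$ is square and invertible. A basis is *optimal for $\zeta$* if $A_B^{-1}\zeta\ge0$ and $A_B^{-T}T_B$ is dual feasible. An optimal basis always exists, and it gives $u(\zeta)=A_B^{-1}\zeta$. Hence $u$ is continuous and piecewise linear.

The first lemma is a form of the Dyer–Frieze–McDiarmid bound [8].

**Lemma A.1.** Fix $\zeta\in\eta+\theta Z$ with $0\le\theta\le1$, and put $\phi(y)=\sum_xw_x(y\cdot a_x)_+$. One can choose an optimal basis $B$ from a deterministic family $\mathcal B$ so that, with $y=A_B^{-T}T_B$, the pair $(B,y)$ has density
$$
w^B\,|\det A_B|\ \mathbf 1\{A_B^Ty\ge0\}\ e^{-\phi(y)}\quad\text{on }\mathcal B\times\mathbb R^N.\tag{6}
$$
Given $(B,y)$, the variables $T_x-(y\cdot a_x)_+$, $x\notin B$, are independent exponentials with rates $w_x$. Moreover $\mathbb E e^{c\phi(y)}=(1-c)^{-N}$ for $c<1$, and
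$$
(1-\theta)\|y\|_\mu\le2\phi(y),\qquad\mathbb E\phi(y)=N,\qquad\mathbb EF(\zeta)\le2N.\tag{7}
$$

*Proof.* Choose a feasible $\zeta'$ that lies in no proper subspace spanned by node vectors. Take it so close to $\zeta$ that every basis cone containing $\zeta'$ also contains $\zeta$. This is possible because these cones are closed and finite in number. Let $\mathcal B$ be the family of bases whose cones contain $\zeta'$.

Almost surely exactly one $B\in\mathcal B$ is dual feasible, namely $\operatorname{supp}u(\zeta')$, and this basis is optimal for $\zeta$. Dual feasibility means $T_x\ge y\cdot a_x$ for all $x\notin B$. The substitution $T_B=A_B^Ty$ now gives (6), and memorylessness gives the conditional law.

The function $\phi$ is positively homogeneous and the region in (6) is a cone. Rescaling $y$ therefore gives the exponential moment, and hence $\mathbb E\phi(y)=N$. On the region in (6),
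$$
0\le y\cdot\zeta\le y\cdot\eta+\theta\|y\|_\mu=2\phi(y)-(1-\theta)\|y\|_\mu.
$$
Since $F(\zeta)=y\cdot\zeta$, the rest of (7) follows. ∎

We next change the clocks while holding the moments fixed.

**Lemma A.2.** For fixed $\zeta\in\eta+\frac12Z$, we have $\mathbb E|u_{\tilde\mu}(\zeta)-u(\zeta)|\le12N\rho$.

*Proof.* Set $T_x=\infty$ off $\operatorname{supp}\mu$. Then $\tilde T_x=\min(T_x,T'_x)$, where $T'_x$ is the first arrival of $\Pi_x$ in the strip $w_x<h\le w_x+\sigma_x$. The variables $T'_x$ have rates $\sigma_x$ and are independent of $T$.

Take $(B,y)$ from Lemma A.1. If $T'_x\ge y\cdot a_x$ for all $x$, then $\tilde T_B=T_B$ and $y$ stays dual feasible, so the two solutions coincide. By (5) and (7), this fails with probability at most
$$
\mathbb E\|y\|_\sigma\le\rho\,\mathbb E\|y\|_\mu\le4N\rho.
$$
Both solutions have mass at most $3/2$, which gives the bound. ∎

The next two lemmas change the moments while holding the clocks fixed. The first follows the volume-product computation used for the zero cell of a Poisson hyperplane tessellation [18].

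**Lemma A.3.** $\mathbb E|u(\tilde\eta)-u(\eta)|\le\frac87N(2\pi)^N\rho$.

*Proof.* Put $b=\tilde\eta-\eta$, and apply Lemma A.1 at $\eta+sb$, $0\le s\le1$, with $\theta=\rho$. Each basis is primal feasible on an interval of $s$. Away from the finitely many endpoints of these intervals, $\frac{d}{ds}u(\eta+sb)=A_B^{-1}b$.

Let $Z^\circ$ be the unit ball of $\|\cdot\|_\mu$. By (6) and (7), a given basis $B$ is chosen with probability at most
$$
w^B|\det A_B|\int e^{-(1-\rho)\|y\|_\mu/2}\,dy=w^B|\det A_B|\Big(\frac2{1-\rho}\Big)^NN!\operatorname{vol}(Z^\circ).
$$
By Cramer's rule, $|\mu|=1$, and duality applied to the functional $\det(A_S,\cdot)$,
$$
\begin{aligned}
\sum_Bw^B|\det A_B|\,\|A_B^{-1}b\|_1&\le\sum_{|S|=N-1}w^S|\det(A_S,b)|\\
&\le\rho\sum_{|S|=N-1}\sum_xw^Sw_x|\det(A_S,a_x)|=\rho N2^{-N}\operatorname{vol}(Z).
\end{aligned}
$$
The last step uses the zonotope formula $\operatorname{vol}(Z)=2^N\sum_Bw^B|\det A_B|$.

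The Blaschke–Santaló inequality for symmetric convex bodies states that $\operatorname{vol}(Z)\operatorname{vol}(Z^\circ)\le\omega_N^2$, where $\omega_N=\pi^{N/2}/\Gamma(N/2+1)$. The duplication formula gives $N!\,\omega_N^2\le(2\pi)^N$, and (5) gives $(1-\rho)^{-N}\le8/7$. Thus $\mathbb E\|A_B^{-1}b\|_1\le\frac87N(2\pi)^N\rho$. Integrate over $s$. ∎

The following estimate is the source of all our polynomial bounds. It is related in spirit to the square-root stability of gradients of convex functions [6].

**Lemma A.4.** Let $b\ne0$. Let $I$ be a compact interval such that $\zeta+sb\in\eta+\frac12Z$ for all $s\in I$. Then
$$
\mathbb E\int_I\Big|\frac d{ds}u(\zeta+sb)\Big|^2ds\le24N\ell\,\|b\|_Z.
$$

*Proof.* Extend $I$ by $h=1/(2\|b\|_Z)$ at each end. The endpoints $\zeta^-,\zeta^+$ of the extended segment lie in $\eta+Z$.

Fix a node $x$ and all the clocks. Let $f(s,t)$ be the optimal value at $\zeta+sb$ when $T_x$ is replaced by $t>0$. The function $f$ is nonnegative, convex in $s$, and concave and nondecreasing in $t$.

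Primal feasibility of a basis depends only on $s$, and dual feasibility only on $t$. Each basis is therefore optimal on a rectangle, and finitely many such rectangles cover the domain. Inside each of them,
$$
f_{ss}=f_{tt}=0,\qquad f_t=u_x,\qquad f_{st}=\dot u_x,
$$
where the dot denotes $d/ds$. In particular, the map $\nabla f$ has Jacobian determinant $-f_{st}^2$.

Let $\Omega$ be the open set of points that are interior both to $I\times(0,T_x)$ and to some rectangle with $f_{st}\ne0$. We claim that $\nabla f$ is injective on $\Omega$. Suppose $(s,t)$ and $(s',t')$ in $\Omega$ have the same gradient. For this argument, subtract a linear function from $f$ so that this gradient is zero. Both points are then saddle points, so
$$
f(s,t)\le f(s',t)\le f(s',t')\le f(s,t')\le f(s,t).
$$
For $r$ between $s$ and $s'$, and any $t''>0$, it follows that
$$
f(r,t'')\le\max\{f(s,t''),f(s',t'')\}\le f(s,t)\le f(r,t).
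$$
Hence $f_t(r,t)=0$ for all such $r$ near $s$. Since $f_{st}(s,t)\ne0$, this forces $s=s'$. The same argument for $-f$, with the variables exchanged, gives $t=t'$. The claim follows.

On $\Omega$, convexity in $s$ and monotonicity in $t$ give
$$
-F(\zeta^-)/h\le f_s\le F(\zeta^+)/h,
$$
and the mass bound gives $0\le f_t\le3/2$. Put $\psi(r)=(r+\frac3{2N})^{-1}$, so that $\int_0^{3/2}\psi=\ell$. Put also $q(t)=\int_If_{st}^2\,\psi(f_t)\,ds$. Changing variables by the injective map $\nabla f$ yields
$$
\int_0^{T_x}q(t)\,dt\le\frac{F(\zeta^-)+F(\zeta^+)}h\,\ell.
$$

The function $q$ depends only on the other clocks. The left side therefore has expectation
$$
\mathbb E\int_0^\infty e^{-w_xt}q(t)\,dt=\frac{\mathbb E\,q(T_x)}{w_x}.
$$
Applying (7) at $\zeta^\pm$, we obtain
$$
\mathbb E\int_I\dot u_x^2\,\psi(u_x)\,ds=\mathbb E\,q(T_x)\le8N\ell\,\|b\|_Z\,w_x.\tag{8}
$$
For almost every $s$, both $u$ and $\dot u$ are supported on one basis $B$. By Cauchy–Schwarz,
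$$
|\dot u|^2\le\sum_{x\in B}\Big(u_x+\frac3{2N}\Big)\cdot\sum_x\dot u_x^2\psi(u_x)\le3\sum_x\dot u_x^2\psi(u_x).
$$
Summing (8) over $x$ finishes the proof. ∎

The last lemma controls the matrix used by ECP2.

**Lemma A.5.** The matrix $R=L^{-1}\tilde L$ satisfies $\|R-I\|_F\le2\rho N^{3/4}\le\frac14$.

*Proof.* For $t\in[0,1]$, let $H_t=L_tL_t^T$ be the Lewis matrix of $\mu+t\sigma$. Put
$$
c_x=L_t^{-1}a_x,\qquad e_x=c_x/\|c_x\|_2,\qquad p_x=(w_x+t\sigma_x)\|c_x\|_2,
$$
so that $\sum_xp_xe_xe_x^T=I$. On symmetric matrices, define the self-adjoint operator $\mathcal T(Y)=\sum_xp_x(e_x^TYe_x)\,e_xe_x^T$. It satisfies
$$
0\le\langle Y,\mathcal TY\rangle\le\sum_xp_x\,e_x^TY^2e_x=\|Y\|_F^2.
$$
In these coordinates, the linearization of (2) in $H$ is $\mathrm{Id}-\frac12\mathcal T$, which is invertible. By uniqueness and the implicit function theorem, $H_t$ is smooth in $t$. Its normalized derivative $Y=L_t^{-1}\dot H_tL_t^{-T}$ solves
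$$
Y-\tfrac12\mathcal T(Y)=G,\qquad G=\sum_x\sigma_x\frac{c_xc_x^T}{\|c_x\|_2}\succeq0.
$$
Thus $\|Y\|_F\le2\|G\|_F$.

For a unit vector $z$, (5) and (3) give
$$
z^TGz\le\sum_x\sigma_x|z\cdot c_x|\le\rho\sum_x(w_x+t\sigma_x)|z\cdot c_x|\le\rho\sqrt N.
$$
Averaging the middle inequality over the sphere gives $\operatorname{tr}G\le\rho\sum_xp_x=\rho N$. Therefore $\|G\|_F\le\rho N^{3/4}$.

The matrix $U=L_t^{-1}\dot L_t$ is lower triangular and $U+U^T=Y$. Hence $\|U\|_F\le\|Y\|_F/\sqrt2\le\sqrt2\,\rho N^{3/4}$. Finally, $R_t=L^{-1}L_t$ solves $\dot R_t=R_tU$, and Gronwall's inequality gives
$$
\|R-I\|_F\le e^{\sqrt2\rho N^{3/4}}-1\le2\rho N^{3/4}.\qquad∎
$$

*Proof of Theorem 4.1.* We first bound both algorithms under (5), and then remove that assumption.

**ECP under (5).** Lemma A.4 on $I=[0,1]$ and Cauchy–Schwarz give $\mathbb E|u(\tilde\eta)-u(\eta)|\le\sqrt{24N\ell\rho}$. Lemma A.3 gives a second bound for the same quantity. Add to each the bound of Lemma A.2 at $\zeta=\tilde\eta$. Using $N\rho\le1/8$ and $\ell\ge\log2$, we find
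$$
\mathbb E|\nu-\tilde\nu|\le\min\big\{3.1\,N(2\pi)^N\rho,\ 10\sqrt{N\ell\rho}\big\}.\tag{9}
$$

**ECP2 under (5).** The random shift of the moments turns the average bound of Lemma A.4 into a bound at every input. Random costs and random right-hand sides are combined for a related purpose, in dual form, in [9].

Let $J$ be invertible, and let $g$ be uniform in $D$ and independent of the clocks. Suppose $\zeta+sb+JD\subset\eta+\frac12Z$ for $0\le s\le1$. We claim that
$$
\mathbb E|u(\zeta+b+Jg)-u(\zeta+Jg)|^2\le192N^{3/2}\ell\,\|b\|_Z\,\|J^{-1}b\|_2.\tag{10}
$$
The left side is at most $\int_0^1\mathbb E|\partial_bu(\zeta+sb+Jg)|^2ds$. For fixed $s$, write $g=g'+rJ^{-1}b$ with $g'\perp J^{-1}b$, so that $dg=\|J^{-1}b\|_2\,dr\,dg'$. Apply Lemma A.4 on each chord of $D$ with $g'$ fixed. The volume of the projection of $D$, divided by the volume of $D$, is $8\omega_{N-1}/\omega_N\le8\sqrt N$. This proves (10).

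We pass from $\eta+\xi$ to $\tilde\eta+\tilde\xi$ in three steps:
$$
\eta+Lg_1+Lg_2\ \to\ \tilde\eta+Lg_1+Lg_2\ \to\ \tilde\eta+\tilde Lg_1+Lg_2\ \to\ \tilde\eta+\tilde Lg_1+\tilde Lg_2.
$$
By (4) and Lemma A.5, all these points lie in $\eta+(\frac18+2\cdot\frac54\cdot\frac18)Z\subset\eta+\frac12Z$. Also,
$$
\mathbb E\|(R-I)g_i\|_2^2\le\frac{\|R-I\|_F^2}{64N}\le\frac{\rho^2\sqrt N}{16}.
$$
We bound the mean square change of $u$ in each step by (10) and (4).

1. Condition on $g_1$, and take $b=\tilde\eta-\eta$, $J=L$, $g=g_2$. The bound is $192N^2\ell\rho^2$.
2. Condition on $g_1$, and take $b=L(R-I)g_1$, $J=L$, $g=g_2$. After averaging over $g_1$, the bound is $12N^2\ell\rho^2$.
3. Condition on $g_2$, and take $b=L(R-I)g_2$, $J=\tilde L$, $g=g_1$. Since $\|R^{-1}\|_2\le4/3$, the averaged bound is $16N^2\ell\rho^2$.

Adding square roots gives $\mathbb E|u(\tilde\eta+\tilde\xi)-u(\eta+\xi)|\le22N\sqrt\ell\,\rho$. By Lemma A.2, applied conditionally on $g_1,g_2$, replacing $u$ by $u_{\tilde\mu}$ at $\tilde\eta+\tilde\xi$ costs at most $12N\rho$ more. The terms with $-\xi$ and $-\tilde\xi$ have the same joint law. Hence
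$$
\mathbb E|\nu-\tilde\nu|\le37N\sqrt\ell\,\rho.\tag{11}
$$

**Arbitrary inputs.** If $d>1/(17N)$, all the bounds in the theorem exceed $1$, and there is nothing to prove. Otherwise, let $\lambda$ and $\Delta$ be the measures with weights $\min(w_x,\tilde w_x)$ and $|w_x-\tilde w_x|$. Since $\mu+\tilde\mu=2\lambda+\Delta$, the definition of $d$ gives
$$
\|y\|_\Delta\le\frac{2d}{1-d}\|y\|_\lambda\le\rho\|y\|_\lambda,\qquad\rho:=\frac{17}8d\le\frac1{8N}.
$$
In particular $\lambda\ne0$, and the node vectors of $\lambda$, $\mu$ and $\tilde\mu$ span the same subspace. The three runs therefore use the same coordinates. If this subspace has dimension less than $N$, the bounds only improve.

Multiplying all three measures by a constant multiplies their outputs by that constant, in joint law. So we may take $|\lambda|=1$. The pairs $(\lambda,\mu)$ and $(\lambda,\tilde\mu)$ then both satisfy (5). By the triangle inequality and $|\nu|+|\tilde\nu|=|\mu|+|\tilde\mu|\ge2$, the right sides of (9) and (11) bound $\mathbb E\,d_{\rm TV}(\nu,\tilde\nu)$. Substituting $\rho=17d/8$ gives the stated constants. ∎

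## Appendix B. Proof of Theorem 4.3: Limits of stability

*Proof of (a).* Choose $Q+1$ nodes whose vectors span $\mathbb R^N$. Choose $\eta$ in the interior of their cone, and in no proper subspace spanned by some of them. Let $W$ be the set of nonnegative measures on these nodes with moment vector $\eta$. It is a compact polytope of dimension $Q+1-N\ge1$, and its relative interior consists of the measures with full support.

A deterministic pruning maps $W$ to $W$ and maps each face into itself. If it were continuous, its restriction to the boundary would be homotopic to the identity along straight lines. By Brouwer degree it would then be onto. But it misses the relative interior. So it is discontinuous at some $\mu\in W$.

By the choice of $\eta$, the node vectors of $\mu$ span $\mathbb R^N$. Hence $\mu_k\to\mu$ in $W$ implies $d_V(\mu_k,\mu)\to0$. ∎

*Proof of (b).* Suppose the lower limit is zero. Put $n=Q+1$, $\gamma=1/(4n)$ and $p(x)=x^{N-1}$. Let $\mu_0$ be the uniform probability measure on $N$ points of $[0,1]$. By equivalence of norms on $V$, there is $K\ge1$ such that
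$$
[0,z]\subset X_{1/(Kp(z))}(\mu)
$$
for every $z\ge1$ and every probability measure $\mu\ge\mu_0/2$.

Set $z_0=1$. For $j=1,\dots,n$ in turn, choose $z_j>z_{j-1}$ so that $\tau_j=1/(Kp(z_j))$ satisfies
$$
(1+2C(\tau_j))\,p(z_{j-1})\le\gamma\,p(z_j).
$$
This is possible because the lower limit is zero. Then choose $0<\epsilon_j<\min\{1/(2n),\delta_0(\mu_{j-1},\tau_j)\}$ so that $2C(\tau_j)\epsilon_j\le\gamma\epsilon_i/n$ for all $1\le i<j$. Put
$$
\mu_j=(1-\epsilon_j)\mu_{j-1}+\epsilon_j\delta_{z_j}.
$$
Every $\mu_j$ is at least $\mu_0/2$, so the outputs satisfy $\mathbb E|\nu_j-\nu_{j-1}|\le2C(\tau_j)\epsilon_j$.

Both $\nu_j$ and $\nu_{j-1}$ are exact for $p$, and $0\le p\le p(z_{j-1})$ on $\operatorname{supp}\mu_{j-1}$. Subtracting the two moment identities gives
$$
p(z_j)\,|\nu_j(z_j)-\epsilon_j|\le p(z_{j-1})\big(\epsilon_j+|\nu_j-\nu_{j-1}|\big).
$$
Thus $\mathbb E|\nu_j(z_j)-\epsilon_j|\le\gamma\epsilon_j$. The later steps contribute $\mathbb E|\nu_n-\nu_j|\le\gamma\epsilon_j$. By Markov's inequality, $\mathbb P(\nu_n(z_j)=0)\le2\gamma$. So with probability at least $1/2$, the measure $\nu_n$ charges all $Q+1$ points $z_1,\dots,z_n$, a contradiction. ∎

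*Proof of (c).* The pair $\delta_x,2\delta_x$ shows that $C\ge1$. We may therefore assume that $N/\log Q$ exceeds a large absolute constant.

Let $M=2QN$. Draw $x_1,\dots,x_M$ uniformly from the cube, independently of each other and of the seed. Put
$$
a_i=(1,x_i),\qquad\mu=\sum_{i\le M}\delta_{x_i},\qquad\tilde\mu=\sum_{N<i\le M}\delta_{x_i}.
$$
For unit $y$, Khintchine's inequality gives $1/\sqrt3\le\mathbb E|y\cdot a_i|\le1$. Symmetrization and contraction [11] give, with independent random signs $\varepsilon_i$,
$$
\mathbb E\sup_{\|y\|_2=1}\Big|\sum_{i\le m}\big(|y\cdot a_i|-\mathbb E|y\cdot a_i|\big)\Big|\le4\,\mathbb E\Big\|\sum_{i\le m}\varepsilon_ia_i\Big\|_2\le4\sqrt{mN}.\tag{12}
$$

Put $\gamma=4\sqrt{(\log M)/N}\le1/8$. Let $\mathcal G$ be the event that $\|y\|_\mu\ge M/2$ for all unit $y$, and $|a_i\cdot a_j|\le\gamma N$ for all $i\ne j$. By (12) with $m=M$, Markov's inequality and Hoeffding's inequality, $\mathbb P(\mathcal G)\ge1/2$. By (12) with $m=N$,
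$$
\mathbb E[d_V(\mu,\tilde\mu)\mathbf 1_{\mathcal G}]\le10N/M.\tag{13}
$$

On $\mathcal G$ the points are distinct. The signed measure $h=\nu-\tilde\nu-\sum_{i\le N}\delta_{x_i}$ satisfies $\sum_jh(x_j)a_j=0$. Taking the inner product with $a_i$ gives $|h(x_i)|\le\gamma|h|$. For $i\le N$ we have $h(x_i)=\nu(x_i)-1$, so
$$
\max_{i\le N}\nu(x_i)\le1+\gamma\big(|\nu-\tilde\nu|+N\big).
$$

Condition on $\mu$ and the seed, which determine $\mathcal G$ and $\nu$. On $\mathcal G$, the set $\{x_1,\dots,x_N\}$ is then a uniform $N$-subset of $\operatorname{supp}\mu$. Each node of $\nu$ is the only node of $\nu$ in this subset with probability at least
$$
\frac NM\Big(1-\frac{QN}M\Big)=\frac N{2M}.
$$
Since $|\nu|=M$, the maximum above has conditional mean at least $N/2$. Hence $\mathbb E[\,|\nu-\tilde\nu|\mid\mathcal G]\ge N/(4\gamma)$, and
$$
\mathbb E[d_{\rm TV}(\nu,\tilde\nu)\mathbf 1_{\mathcal G}]\ge\frac N{16\gamma M}.
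$$
Comparing with (13) gives $C\ge1/(160\gamma)$. Since $\log M\le3\log Q$, the result follows. ∎

## Appendix C. Proof of Proposition 3.1: Streaming ECP

Every finite set of vectors in $\mathbb R^N$ contains a *2-spanner*. This is a subset of at most $N$ vectors of which every vector in the set is a linear combination with coefficients in $[-2,2]$. One can be found in polynomially many operations [2]. We remove spanners repeatedly, in the way that spanning forests are removed in [14].

Put $K=\lceil10N(N+\log\frac1p)\rceil$. During the pass, accumulate $\eta$, run SCSP, and append each vector $a_x/T_x$ to a buffer. Whenever the buffer holds $2KN$ vectors, extract $K$ disjoint spanners in succession, each from the vectors still remaining. Keep these and discard the rest.

At the end, solve (1) for $\zeta=\eta$ on the buffered nodes together with the nodes returned by SCSP, using their original clocks. The SCSP nodes guarantee feasibility, so this is an $N$-node pruning. The storage and operation counts are as stated.

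Take $(B,y)$ from Lemma A.1 with $\zeta=\eta$ and $\theta=0$; that lemma does not use (5). If no node of $B$ is discarded, the output equals that of ECP.

Suppose instead that some $x\in B$ is discarded. Since $y\cdot a_x/T_x=1$, each of the $K$ spanners extracted at that time contains a node $z$ with $T_z\le2N|y\cdot a_z|$. Let $\Psi$ be the number of nodes in $\operatorname{supp}\mu$ that satisfy this inequality. Then $\Psi\ge K$.

By Lemma A.1, given $(B,y)$, the variable $\Psi-N$ is a sum of independent Bernoulli variables with total mean at most $2N\|y\|_\mu\le4N\phi(y)$. Therefore
$$
\mathbb E\Big(1+\frac1{8N}\Big)^{\Psi-N}\le\mathbb E\,e^{\phi(y)/2}=2^N.
$$
Since $\log(1+\frac1{8N})\ge\frac1{9N}$, Markov's inequality gives
$$
\mathbb P(\Psi\ge K)\le2^Ne^{-(K-N)/(9N)}\le p.\qquad∎
$$
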